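# Learning Total Orders with $O(n\log n)$ Mistakes in $O((\log\log n)^2)$ Time per Trial

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much computation is needed to learn a total order on $n$ objects when an adversary selects the comparisons to be predicted. Goldman, Rivest and Schapire showed that $\Theta(n\log n)$ mistakes are necessary and sufficient. Their algorithm approximately counts linear extensions, and they asked for a faster one. We present a randomized prediction algorithm that makes $O(n\log n)$ expected mistakes and uses $O((\log\log n)^2)$ amortized time per trial. The adversary fixes the target in advance, but may select each query after seeing all of the learner's earlier coin flips.

In the first part of the paper we reduce the learning problem, by a cascade of perceptrons, to an on-line routing problem. In the second part we solve the routing problem with a hierarchy of $O(\log\log n)$ levels. The algorithm also learns comparisons with arbitrary point spreads between hidden scores in $\{1,\dots,k\}$, with an optimal $O(n\log k)$ expected mistakes. It tolerates wrong labels at a cost proportional to their hinge loss.

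**Keywords:** Total Orders, Mistake-Bounded Learning, On-Line Learning, Perceptron Algorithm, Dynamic Data Structures

## 1 Introduction

Many prediction tasks come down to guessing which of two objects ranks higher. In the on-line version of this task, the learner is shown a pair of objects, predicts their order, and is then told the answer. A sorting algorithm, which chooses its own pairs, finds the order with $O(n\log n)$ comparisons and constant work for each. We ask how close a learner can come to this when an adversary chooses the pairs.

Goldman, Rivest and Schapire [10] determined the number of mistakes. They proved a lower bound of $\Omega(n\log n)$. They also implemented an approximate form of the halving algorithm [13], which with high probability makes at most $n\lg n+(\lg e)\lg n$ mistakes. Each of its predictions estimates the number of linear extensions of a partial order. Observing that this procedure is complicated and that its running time has a large exponent, they posed the problem of finding a practical alternative.

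Later work reduces the exponent. Bubley and Dyer [5] sample a nearly uniform linear extension in $O(n^3\log n)$ steps. Maass and Turán [14] showed that cutting-plane methods are mistake-bounded learners. With the method of Jiang, Lee, Song and Wong [12], this approach gives $O(n\log n)$ mistakes at an amortized cost of $O(n^2)$ per mistake. Hazan, Kale and Shalev-Shwartz [11] handle arbitrary labels using matrices of dimension $\Theta(n)$. Alon, Moran and Moran [2] use geometric methods for the variant in which each hypothesis must itself be an order and some feedback may be false.

All published algorithms known to us with a nearly optimal mistake bound allow a mistake to cost at least linear time. At the other extreme, the perceptron takes constant time per trial, but its margin bound [15] is $O(n^3)$ mistakes. The related problem of detecting a cycle in a growing directed graph can be solved in almost-linear total time [6], but that problem involves no predictions.

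We show that the optimal order of mistakes can be attained with almost no computation. Our algorithm makes $O(n\log n)$ expected mistakes and takes $O((\log\log n)^2)$ amortized time per trial. In particular, the expected time spent on all updates together is $O(n\log n(\log\log n)^2)$, which is nearly the time needed to sort by comparisons.

The algorithm has two components. A *router* turns the learner's past mistakes into a sparse set of links between objects. A perceptron then uses the links as features, and passes its own mistakes to another router. Each stage of this cascade costs $O(n)$ mistakes and doubles the precision.

Several ingredients have precedents. The perceptron inequality is the usual one [9, 15]. Dunagan and Vempala [7] accelerate the perceptron by repeated changes of coordinates, and Sherman [16] uses a routing structure to precondition a first-order method. Our hierarchy resembles the clustering of Baswana and Sen [4], and its doubly exponential parameters are like those used for approximate distances in [3, 8]. What is new is the cascade, together with a router that needs only $O(n)$ insertions and controls its errors against an adaptive user.

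Our result removes the polynomial running time, but it is asymptotic. The constant in our mistake bound is enormous, whereas the leading constant in [10] is 1. We do not claim that the parameters given here are usable in practice.

Section 2 defines the model. Section 3 gives the lower bound and the reduction to routing. Section 4 constructs the router, and Section 5 combines the two parts. We end with a summary and open problems.

## 2 Learning Scenario and Mistake Bound Model

The objects are $1,\dots,n$. A *score function* is a map $r:\{1,\dots,n\}\to\{1,\dots,k\}$. The learner knows $n$ and $k$, both at least 4.

An *arc* from $u$ to $v$ is a triple $e=(u,v,c)$ with $c$ an integer. We call $v$ its *head* and $c$ its *spread*. An arc can be read as the estimate that $r(u)-r(v)$ equals $c$, and its *error* is
$$\operatorname{err}(e)=r(u)-r(v)-c.$$
Arcs can be reversed and concatenated:
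$$-(u,v,c)=(v,u,-c),\qquad (u,v,c)+(v,z,c')=(u,z,c+c').$$
Reversal negates the error, and concatenation adds errors. Neither operation requires knowledge of $r$.

An *instance* is an arc $(u,v,c)$ with $u\ne v$ and $|c|\le k$. In each *trial* the learner receives an instance $e$, predicts $+1$ or $-1$, and then receives a label $y\in\{+1,-1\}$. A prediction different from $y$ is a *mistake*. The *hinge loss* of $r$ on the trial is
$$h=\max\{0,\;1-y\operatorname{err}(e)\}.$$
We write $H$ for the total hinge loss over the session. Thus $H=0$ when every instance has nonzero error and is labeled by the sign of that error. Considering the two signs of $y\operatorname{err}(e)$ shows that
$$y\operatorname{err}(e)\ge|\operatorname{err}(e)|-2h\qquad\text{and}\qquad 1\le|\operatorname{err}(e)|+h. \tag{1}$$

*Learning a total order* is the special case in which $k=n$, the function $r$ is a bijection, every spread is 0, and $H=0$.

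The learner is adversary-directed. Before the session, the adversary fixes $r$ and a finite bound on the number of trials. It then selects the instances and labels one at a time, knowing all of the learner's past coin flips but none of the future ones. Instances may be repeated. Our mistake bounds do not depend on the number of trials. As in [10], the learner's predictions need not agree with any single total order.

Time is measured on a random access machine with words of $O(\log(nk))$ bits, on which a random word can be drawn in one step.

## 3 Learning with Routers

In this section we reduce the learning problem to a data structure problem. We begin with an example and a lower bound.

### 3.1 Motivation: Point Spread Example

Suppose that each team in a league has a hidden strength $r(u)$. A bookmaker offers bets on whether $u$ will beat $v$ by more than $c$ points. A bettor could keep a rating for each team and adjust two ratings after each lost bet. Large adjustments quickly give rough ratings, but never precise ones. Small adjustments take too long to move the ratings into place.

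Once the rough ratings have settled, however, the bets that are still lost tend to be close calls. Each of them is a fairly accurate estimate of a difference in strength. The bettor can chain such estimates together and learn corrections to them with smaller adjustments. The bets lost by this second system tend to be closer still, so the process can be repeated.

The difficulty is that errors accumulate along a chain, and the bookmaker may concentrate on the least accurate estimates. A router selects the chains so that this does little harm.

### 3.2 General Mistake Bounds

The following standard argument shows that randomization cannot improve the order of the mistake bound.

**Observation 1** *Any randomized prediction algorithm can be forced to make $\frac12\sum_{i=1}^n\lfloor\lg i\rfloor=\Omega(n\log n)$ expected mistakes on a total order. With spreads, it can be forced to make $\Omega(n\log k)$ expected mistakes while $H=0$.*

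**Proof:** Draw the order by placing each object $i$ uniformly in one of the lowest $2^{\lfloor\lg i\rfloor}$ gaps among the earlier objects. For $i=2,\dots,n$, present the comparisons of a binary search for this gap. Each label is a fair coin flip given the past, so it is mispredicted with probability $1/2$. Some fixed order attains at least the average.

For the second claim, let $r(1)=1$ and draw the other scores independently and uniformly from $\{2,4,6,\dots,2^{\lfloor\lg k\rfloor}\}$. Search for each score with $\lfloor\lg k\rfloor-1$ instances $(u,1,c)$ having $c$ even. ■

### 3.3 Routers

A *router* is a randomized data structure that stores arcs, called *links*. Each link $f$ receives a positive integer *cap* $B_f$ and a positive *rate* $w_f$ when it is created. Links created at different times are regarded as distinct, even if they are equal as arcs. There are three operations.

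- $\mathrm{Route}(u,v)$ either fails or returns a *route*. A route is a sequence of distinct current links $f$, with signs $\varphi_f\in\{+1,-1\}$, whose concatenation $\sum_f\varphi_f f$ is an arc from $u$ to $v$. This operation flips no coins and changes nothing.
- $\mathrm{Insert}(e)$ may be called for an instance $e=(u,v,c)$ on which $\mathrm{Route}(u,v)$ fails. It may create and delete links.
- $\mathrm{Cut}(f)$ deletes the link $f$.

A *user* is any process that makes a bounded number of calls. Each call may depend on the fixed function $r$, on the user's own randomness, and on the router's past coin flips. The router has *overhead* $A$ if the following hold for every $r$ and every user.

**(R1)** On every route, $\sum_f w_f\le 1/4$.

**(R2)** $\displaystyle \mathbf E[\text{number of insertions}]\le A+\mathbf E\Big[\sum_{f\text{ cut by the user}}w_fB_f^2\Big].$

**(R3)** $\displaystyle \mathbf E\Big[\sum_{f\text{ ever created}}B_f\,|\operatorname{err}(f)|\Big]\le\frac12\,\mathbf E\Big[\sum_{e\text{ inserted}}|\operatorname{err}(e)|\Big].$

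### 3.4 A Cascade of Perceptrons

Let $S=\lceil\lg k\rceil+4$, and let $\eta_\ell=2^{S-\ell}$ for $0\le\ell\le S$. The algorithm *CascadePredict* uses $S$ routers, numbered $1,\dots,S$, with independent coins. It keeps an integer weight $x_f$, initially 0, for each link. By convention, a fictitious router 0 always succeeds and a fictitious router $S+1$ always fails.

On the instance $e=(u,v,c)$ the algorithm proceeds as follows.

1. Find an $\ell\in\{0,\dots,S\}$ such that $\mathrm{Route}(u,v)$ succeeds in router $\ell$ and fails in router $\ell+1$. Call $\ell$ the *stage* of the trial.
2. If $\ell=0$, predict $+1$. Otherwise let $(u,v,\hat c)=\sum_f\varphi_f f$ be the concatenation of the route in router $\ell$. Predict $+1$ if
$$\hat c-c+\eta_\ell\sum_f\varphi_fw_fx_f\ \ge\ 0,$$
and predict $-1$ otherwise.
3. If the label $y$ shows that a mistake was made, do both of the following.
   - If $\ell\ge1$, add $y\varphi_f$ to $x_f$ for each link on the route, and cut each link for which now $|x_f|=B_f$.
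   - If $\ell<S$, insert $e$ into router $\ell+1$.

Step 1 is a binary search that maintains a lower index at which Route succeeds and a higher index at which it fails. It makes $O(\log S)$ calls to Route, and it does not require success to be monotone in $\ell$.

**Theorem 1** *If the routers have overhead $A$, then CascadePredict makes at most $\frac43SA+7\,\mathbf E[H]$ expected mistakes.*

**Proof:** Consider the mistakes made at stage $\ell$. Let $M_\ell$ be their expected number, $\Lambda_\ell$ the expected sum of $|\operatorname{err}(e)|$ over them, and $H_\ell$ their expected total hinge loss. For $\ell\ge1$, the arcs inserted into router $\ell$ are exactly the mistakes of stage $\ell-1$. The adversary and the rest of the algorithm together form a user of that router.

**Lemma 1** *For $1\le\ell\le S$,*
$$M_{\ell-1}\le A+\frac{M_\ell}{4}+\frac{2\Lambda_{\ell-1}}{\eta_{\ell-1}}-\frac{2\Lambda_\ell}{\eta_\ell}+4H_\ell .$$

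**Proof:** Define the potential $\Phi=\sum_f w_fx_f^2$, where the sum is over all links created so far by router $\ell$. A deleted link keeps its last weight. Thus $\Phi$ starts at 0 and changes only on mistakes of stage $\ell$.

On such a mistake,
$$y\Big(\hat c-c+\eta_\ell\sum_f\varphi_fw_fx_f\Big)\le0.$$
Since errors add along the route, $\hat c-c=\operatorname{err}(e)-\sum_f\varphi_f\operatorname{err}(f)$. Using (R1) and (1), we find that the change in $\Phi$ is
$$2y\sum_f\varphi_fw_fx_f+\sum_fw_f\ \le\ \frac{2}{\eta_\ell}\Big(\sum_f y\varphi_f\operatorname{err}(f)-|\operatorname{err}(e)|+2h\Big)+\frac14 .$$

Sum this inequality over all mistakes of stage $\ell$. For each link $f$, the terms $y\varphi_f$ add up to its final weight. That weight has absolute value at most $B_f$, because it moves in unit steps and the link is cut on reaching its cap. Taking expectations and applying (R3) gives
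$$\mathbf E[\Phi_{\rm final}]\le\frac{2}{\eta_\ell}\Big(\frac{\Lambda_{\ell-1}}2-\Lambda_\ell+2H_\ell\Big)+\frac{M_\ell}4 .$$

Every link cut by the algorithm contributes $w_fB_f^2$ to $\Phi_{\rm final}$. So (R2) gives $M_{\ell-1}\le A+\mathbf E[\Phi_{\rm final}]$. The lemma follows, since $\eta_{\ell-1}=2\eta_\ell$ and $\eta_\ell\ge1$. ■

We now finish the proof of the theorem. Let $M=\sum_{\ell=0}^SM_\ell$. When Lemma 1 is summed over $\ell$, the terms involving $\Lambda$ telescope. Since $\eta_S=1$, we obtain
$$M-M_S\le SA+\frac{M-M_0}{4}+\frac{2\Lambda_0}{\eta_0}-2\Lambda_S+4\,\mathbf E[H].$$
Every instance has $|\operatorname{err}(e)|\le2k$, and $\eta_0\ge16k$. Hence $2\Lambda_0/\eta_0\le M_0/4$. The second inequality of (1) gives $M_S\le\Lambda_S+\mathbf E[H]$. Therefore
$$M\le SA+\frac M4+5\,\mathbf E[H],$$
which implies the stated bound. ■

## 4 Constructing a Router

In this section we construct a router with overhead $O(n)$. It has several levels, and higher levels contain fewer objects. An object that takes part in many failures at one level collects links to other objects at that level. When it has enough of them, it tries to attach itself to an object of the next level.

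### 4.1 The Data Structure

Let $s_0=20$, $s_{j+1}=\lfloor5s_j/4\rfloor$, and $t_j=2^{s_j}$. Define
$$q_j=32\,t_j,\qquad D_j=t_j^4,\qquad B_j=2^{j+4}t_j^2,\qquad w_j=2^{-j-4}.$$
The sequence $s_j$ begins $20,25,31,38$, and afterwards grows by at least 9 at each step. Hence
$$t_j\ge2^{13+8j},\qquad D_{j+1}\le t_jD_j,\qquad w_jB_j^2=2^{j+4}D_j. \tag{2}$$
Let $J$ be the least index with $q_J\ge n$. Since $s_j$ grows geometrically, $J=O(\log\log n)$.

For each *level* $j\in\{0,\dots,J\}$ the router keeps a set $V_j$ of objects. The set $V_0$ contains every object. The other sets start empty and only grow. At level $j$, a member $a$ of $V_j$ may hold the following, all of which are initially absent.

- At most one *up link*. This is an arc from $a$ to a member of $V_{j+1}$, with a counter that starts at 0.
- A list of *side links*. These are arcs from $a$ to distinct other members of $V_j$. Between operations the list has fewer than $q_j$ entries.
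- At most one *voucher*. This is an arc from $a$ to a member of $V_{j+1}$, kept for later use.

Up links and side links of level $j$ have cap $B_j$ and rate $w_j$. Vouchers are not links.

**Route$(u,v)$.** Start with $a=u$, $b=v$ and $j=0$. While $a\ne b$ and both have up links at level $j$, replace $a$ and $b$ by the heads of these links and increase $j$ by one. When this climb stops, let $\pi_u$ be the concatenation of the links followed from $u$ to $a$. Define $\pi_v$, from $v$ to $b$, in the same way.

1. If $a=b$, return the route $\pi_u-\pi_v$.
2. Otherwise, if a side link $f$ of level $j$ joins $a$ and $b$ in either direction, return $\pi_u\pm f-\pi_v$ with the appropriate sign.
3. Otherwise *fail at level $j$*.

**Insert$(e)$.** Let $e=(u,v,c)$, and repeat the climb, which fails at some level $j$. At least one of $a$ and $b$ has no up link at level $j$. By reversing $e$ if necessary, assume that $a$ has none. Form the arc
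$$e'=-\pi_u+e+\pi_v$$
from $a$ to $b$, and perform these steps.

1. Increase the counter of each up link followed in the climb. An up link of level $i$ *expires*, and is deleted, when its counter reaches $40D_i$.
2. With probability $q_j/D_j$, add $e'$ as a side link to the level-$j$ list of $a$.
3. If that list now has $q_j$ entries, hold a *lottery* and then delete all the links on the list.

A lottery has two possible outcomes. All up links and vouchers in this description are at level $j$.

- With probability $1/q_j$, the object $a$ is *promoted*. It joins $V_{j+1}$, if it is not already a member, and receives the up link $(a,a,0)$. For each $f$ on the list whose head has no voucher, the voucher $-f$ is *issued* to that head.
- Otherwise, a link $f$ is *drawn* uniformly from the list. If its head holds a voucher $g$, the voucher is *redeemed*: it is removed, and $a$ receives the up link $f+g$. If the head holds no voucher, $a$ receives nothing.

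No lottery takes place at level $J$, because a list has at most $n-1<q_J$ entries.

**Cut$(f)$** simply deletes $f$.

### 4.2 Analysis

Two features of the construction drive the analysis. First, a lottery makes progress however the user has arranged the list. If most heads hold vouchers, one is probably redeemed. If many do not, a promotion issues many vouchers. Second, an arc is determined before the coins that decide whether it will be used. The user therefore cannot steer those coins toward arcs of large error.

**Theorem 2** *The router of Section 4.1 has overhead $A=10D_0n$.*

**Proof:** The links of a route are distinct, because the climb stops as soon as $a=b$. A route has at most two links of each level. Its rates therefore sum to at most $2\sum_j2^{-j-4}\le1/4$, which proves (R1).

For (R2), let $F_j$ be the expected number of insertions whose climb fails at level $j$. Let $X_j$ be the expected number of level-$j$ links cut by the user, and $W_j$ the expected number of level-$j$ up links that expire. Writing $V_j$ for the final value of that set, put
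$$N_j=\mathbf E|V_j|+W_j+X_j .$$
All of these quantities are finite, since the number of calls is bounded.

**Lemma 2** *For all $j\le J$ we have $F_j\le5D_jN_j$. For $j<J$ we have $\mathbf E|V_{j+1}|\le4N_j/q_j$.*

**Proof:** All counts in this proof refer to level $j$. Every up link expires, is cut, or is still held at the end. So the expected number of up links created is at most $N_j$. Each redemption creates an up link, so the expected number of redemptions is also at most $N_j$. Every voucher is redeemed or is still held at the end, so the expected number issued is at most $2N_j$. In total, the expected number of issues and redemptions is at most $3N_j$.

Condition on the history just before a lottery, and suppose that $m$ of the $q_j$ distinct heads hold vouchers. The expected number of issues and redemptions in this lottery is
$$\frac{q_j-m}{q_j}+\Big(1-\frac1{q_j}\Big)\frac m{q_j}\ \ge\ 1-\frac1{q_j}\ \ge\ \frac34 .$$
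Hence the expected number of lotteries is at most $4N_j$. Each is a promotion with conditional probability $1/q_j$, and objects enter $V_{j+1}$ only by promotion. This proves the second claim.

The expected number of side links created is $(q_j/D_j)F_j$. Each side link is deleted after a lottery, is cut, or is on a list at the end. Therefore
$$\frac{q_j}{D_j}F_j\le4q_jN_j+X_j+q_j\mathbf E|V_j|\le5q_jN_j,$$
which proves the first claim. ■

Insertions at high levels make low links expire, and replacing those links may add objects to high levels. We next show that this feedback costs only a constant factor.

**Lemma 3** $\displaystyle\sum_jF_j\le10D_0n+\sum_j10\cdot2^jD_jX_j.$

**Proof:** Let $Y_j=D_jN_j$ and $Z=\sum_j2^jY_j$. We bound the contributions of $\mathbf E|V_j|$ and $W_j$ to $Y_j$.

We have $D_0|V_0|=D_0n$. For $j\ge1$, Lemma 2 and (2) give
$$D_j\,\mathbf E|V_j|\le t_{j-1}D_{j-1}\cdot\frac{4N_{j-1}}{32\,t_{j-1}}=\frac{Y_{j-1}}8 .$$

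Counters at level $j$ are increased only by insertions that fail at a level above $j$, and each such insertion increases two of them. Thus
$$D_jW_j\le\frac2{40}\sum_{i>j}F_i\le\frac14\sum_{i>j}Y_i .$$

Multiply these bounds by $2^j$ and sum over $j$. Since $\sum_{j<i}2^j<2^i$, we get
$$Z\le D_0n+\frac Z4+\frac Z4+\sum_j2^jD_jX_j .$$
So $Z\le2D_0n+2\sum_j2^jD_jX_j$. Finally, $\sum_jF_j\le5Z$ by Lemma 2. ■

By (2) we have $10\cdot2^jD_j\le w_jB_j^2$, so Lemma 3 proves (R2).

For (R3), let $\Lambda$ be the expected sum of $|\operatorname{err}(e)|$ over the inserted arcs. Let $G_j$ be the expected sum of absolute errors over all side links ever created at level $j$. Let $P_j$ be the same quantity for up links.

**Lemma 4** *For all $j$, we have $P_j\le2G_j/q_j$ and $G_j\le81^j(q_j/D_j)\Lambda$.*

**Proof:** An up link created by a promotion has error 0. Every other up link has the form $f-f'$, where $f$ was drawn in a lottery and $f'$ was on the list during an earlier promotion. Its absolute error is at most $|\operatorname{err}(f)|+|\operatorname{err}(f')|$.

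Call a side link *selected* if it is drawn in a lottery or is on the list during a promotion. A side link takes part in at most one lottery, and a voucher is redeemed at most once. So each selected link contributes to at most one up link. It follows that the total absolute error of the up links is at most that of the selected side links.

Given the history just before a lottery, the errors of the listed links are determined, because $r$ is fixed. Each of these links is selected with conditional probability at most $2/q_j$. Summing over the lotteries gives $P_j\le2G_j/q_j$.

Now define
$$R_j=\Lambda+\sum_{i<j}40D_iP_i .$$
Consider an insertion that fails at level $j$. The absolute error of $e'$ is at most $|\operatorname{err}(e)|$ plus the absolute errors of the up links followed in the climb, all of which have levels below $j$. An up link of level $i$ is followed by at most $40D_i$ insertions during its lifetime. Hence the expected sum of $|\operatorname{err}(e')|$ over the insertions that fail at level $j$ is at most $R_j$.

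The coin in step 2 of Insert is flipped after $e'$ is determined. Therefore $G_j\le(q_j/D_j)R_j$. Together with the first claim, this gives $P_j\le2R_j/D_j$, and so
$$R_{j+1}=R_j+40D_jP_j\le81R_j .$$
Since $R_0=\Lambda$, the second claim follows. ■

By Lemma 4 and (2), the left side of (R3) is
$$\sum_jB_j(G_j+P_j)\le\sum_j2B_jG_j\le2^{10}\Lambda\sum_j\frac{162^j}{t_j}\le\frac\Lambda8\sum_{j\ge0}\Big(\frac{162}{256}\Big)^j\le\frac\Lambda2 .$$
This proves (R3) and completes the proof of the theorem. ■

## 5 Application to Learning

We now combine the two parts to obtain our main result.

**Theorem 3** *There is a randomized prediction algorithm that makes at most $O(n\log k)+7\,\mathbf E[H]$ expected mistakes against an adversary. After $O(n\log k)$ initialization time, each prediction takes $O(\log\log n\cdot\log\log k)$ time in the worst case. The state changes only after a mistake, and each update takes $O(\log\log n)$ amortized time.*

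**Proof:** Run *CascadePredict* with the router of Section 4. The mistake bound follows from Theorems 1 and 2, since $S=O(\log k)$ and $D_0=2^{80}$ is a constant.

We first check the sizes of the numbers. By induction on $j$, the spread of a level-$j$ side link has absolute value at most $5^jk$, and that of a level-$j$ up link at most $2\cdot5^jk$. The minimality of $J$ gives $t_J\le\max\{2^{20},n^{5/4}\}$. Hence all spreads, counters and weights have $O(\log(nk))$ bits. The rates and coin probabilities are powers of two. Each arithmetic step and coin flip can therefore be performed exactly in constant time.

Keep a record for each member of each $V_j$, with a pointer to that object's record at the next level if it has one. Links and vouchers point to the records of their heads. Side links are kept in doubly linked lists. They are also entered in a table indexed by the router, the level and the two endpoints. This table needs no initialization [1, Exercise 2.12].

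A call to Route then takes $O(J+1)$ time, and a prediction makes $O(\log S)$ such calls. An update changes or cuts $O(J+1)$ links and makes at most one insertion. The insertion takes $O(J+1)$ time, apart from a possible lottery. A lottery at level $j$ takes $O(q_j)$ time, which we charge to the $q_j$ side links that it deletes. Each insertion creates at most one side link, so these charges add a constant per mistake. ■

The table may be replaced by a hash table whose hash function is hidden from the adversary. The time bounds then hold in expectation. The expected space is linear in $n\log k$ plus the expected number of mistakes.

Taking $k=n$ and $H=0$ gives the result for total orders. By Observation 1, its mistake bound is optimal up to a constant factor.

**Corollary 1** *A total order on $n$ objects can be learned against an adversary with $O(n\log n)$ expected mistakes and, after $O(n\log n)$ initialization time, $O((\log\log n)^2)$ amortized time per trial.*

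Theorem 3 also covers results that contradict the order. An upset between two objects whose ranks differ by $d$ adds at most $7(d+1)$ to the bound.

The guarantee in [10] holds with high probability. Ours can be put in that form.

**Corollary 2** *For every $0<\delta<1/2$, a total order can be learned with at most $Cn\lg n$ mistakes with probability at least $1-\delta$, where $C$ is an absolute constant. The time bounds are those of Corollary 1 multiplied by $O(\log(1/\delta))$.*

**Proof:** Let $\mu$ be the expected mistake bound of Corollary 1, and let $p=\lceil\lg(1/\delta)\rceil$. Run $4p$ copies with independent coins, each updating on its own mistakes, and predict by majority vote. Call a copy *bad* if it makes more than $256\mu$ mistakes.

Fix the target and the bound on the number of trials. For a history of one copy, let $Q$ be the largest probability with which an adversary, continuing from that history, can make the copy bad. Initially $Q\le1/256$ by Markov's inequality. Whichever instance is presented next, the expected new value of $Q$ is at most its current value. Once the copy is bad, $Q=1$.

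In each trial the copies flip independent coins. So the product of their values of $Q$, over any fixed set of copies, is a supermartingale. Any $p$ specified copies are therefore all bad with probability at most $256^{-p}$. The probability that some $p$ copies are bad is at most $2^{4p}256^{-p}\le\delta$.

Suppose that fewer than $p$ copies are bad. A mistake of the majority is shared by at least $2p$ copies, and more than $p$ of these are not bad. The copies that are not bad make at most $4p\cdot256\mu$ mistakes in total. Hence the majority makes at most $1024\mu$ mistakes. ■

The theorem applies as well to a subclass of the binary relations studied in [10]. Call a binary matrix *nested* if the sets of columns in which its rows have ones are totally ordered by inclusion.

**Corollary 3** *A nested $n\times m$ matrix with at most $k$ row types can be learned against an adversary with $O((n+m)\log k)$ expected mistakes and, after initialization, $O(\log\log(n+m)\cdot\log\log k)$ amortized time per trial.*

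**Proof:** Number the row types in increasing order of inclusion. Give a row of type $z$ the score $2z$. Give a column the score $2z-1$ if $z$ is the first type with a one in that column, and $2k+1$ if there is no such type. An entry is 1 exactly when the score of its row exceeds that of its column, and there are no ties. Apply Theorem 3 to the $n+m$ rows and columns. ■

## 6 Conclusions and Open Problems

We have shown that an adversary-directed learner can attain the optimal order of mistakes for total orders while examining only $O((\log\log n)^2)$ words of memory per prediction. Table 1 compares the result with earlier bounds.

| Algorithm | Mistakes | Time per prediction | Time per update |
|---|---|---|---|
| Perceptron [15] | $O(n^3)$ | $O(1)$ | $O(1)$ |
| Approximate halving [10] | $n\lg n+(\lg e)\lg n$, with high probability | polynomial | $O(1)$ |
| Cutting planes [12, 14] | $O(n\log n)$ | $O(1)$ | $O(n^2)$ amortized |
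| Theorem 3 | $O(n\log n)$ expected | $O((\log\log n)^2)$ | $O(\log\log n)$ amortized |

Table 1: Learning a total order against an adversary. Every algorithm can be forced to make $\Omega(n\log n)$ expected mistakes.

Several questions remain. The first is whether the leading constant of the halving algorithm can be matched in polylogarithmic time per trial. Even a moderate constant would be of practical interest. The second is whether $O(n\log n)$ mistakes are possible with constant time per trial.

The third concerns randomization. Lemma 4 uses the fact that the target is fixed before the coins are flipped. Our proof therefore does not cover an adversary that settles on the order only after watching the learner, although the earlier algorithms in Table 1 do tolerate one. A deterministic router with comparable overhead and running time would remove this restriction, by Theorem 1.
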